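# Stochastic Variable-Metric Monte Carlo Without a Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preconditioned stochastic gradient MCMC methods are designed for posteriors with strong correlations and large scale differences, yet their error bounds still depend on these features. We revisit the bias and mean squared error (MSE) theorem for the quasi-Newton sampler HAMCMC. We first show that its conclusion fails on a smooth, strongly convex example in two dimensions. We then give a sampler that learns its metric from stochastic gradients and satisfies a stronger theorem. For any finite convex potential on $\mathbb R^D$, and $T$ gradient calls with bounded noise of affine-invariant size $\sigma$, the bias is $O(T^{-2})$ and the MSE is $O\big((D^3+\sigma^2\min\{D,\log T\})/T\big)$. The constants are absolute. Conditioning enters only the burn-in, through its logarithm. The result extends to finite-variance noise and to a class of non-convex potentials. Lower bounds show that a term $\sigma^2/T$ and a logarithmic burn-in are unavoidable.

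## 1 Introduction

Stochastic gradient Langevin dynamics (SGLD) estimates posterior expectations from data subsamples (Welling & Teh, 2011), but it is slow on anisotropic targets. Şimşekli et al. (2016) addressed this with HAMCMC, which preconditions SGLD by L-BFGS. Their Theorem 1 bounds the bias and the MSE. With the best step sizes, the bounds are of order $T^{-1/2}$ and $T^{-2/3}$, as for SGLD (Teh et al., 2016). The constants are unspecified, so the theorem shows no benefit from preconditioning.

Later work improved the rate. The MSE $T^{-4/5}$ is reached by extrapolation (Durmus et al., 2016), and by noise correction for potentials that are strongly convex outside a ball (Ye et al., 2026). Multi-index methods reach $T^{-1}$ under strong convexity (Majka et al., 2020). For light-tailed noise, Chen et al. (2026) draw a high-accuracy sample with $\tilde O(\kappa_0\sqrt D+\sigma_0^2/\alpha)$ calls. Here $\alpha$ is the strong convexity constant, $\kappa_0$ the condition number and $\sigma_0$ the Euclidean noise level. All of these bounds deteriorate with the conditioning.

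With exact oracles, preconditioners can provably be learned (Hird et al., 2026), and log-concave densities can be rounded in polynomial time (Lovász & Vempala, 2007; Liu et al., 2026). With stochastic gradients, the closest result is due to Ou & Wang (2026). They obtain logarithmic dependence on $\kappa_0$ for sampling smooth, strongly log-concave targets in fixed dimension. Their constants depend on $D$ and are not claimed to be polynomial.

We propose Variable-Metric MCMC (VM-MCMC). To our knowledge, it has the first stochastic gradient guarantee that is both polynomial in the dimension and logarithmic in the conditioning. For log-concave targets it needs neither smoothness nor strong convexity, and its MSE contains no condition number. A change of algorithm is necessary, since we also show that HAMCMC can be inconsistent. Rensmeyer & Niggemann (2024) found a similar defect in other adaptive samplers.

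Several components are borrowed:

- The metric update is the shallow-cut ellipsoid method (Grötschel et al., 1988), which Ou & Wang (2026) also run with noisy gradients at axis points.
- The acceptance test combines factorized Metropolis filters with Poisson thinning (Lewis & Shedler, 1979; Michel et al., 2014; Cornish et al., 2019) and signed weights (Lyne et al., 2015).
- Scaling moves appear in Liu & Sabatti (2000). Our analysis of them adapts the shrinking argument for convex bodies (Kannan et al., 1997) and a smoothing argument for the proximal sampler (Chen et al., 2022).

The main new steps are a spectral gap bound and a cost bound for the test, neither of which depends on the steepness of the potential.

## 2 Preliminaries

Let $\pi\propto e^{-U}$ be a posterior on $\mathbb R^D$. We want to estimate $\bar h=\pi(h)$. An oracle call at $\theta$ returns a fresh random vector $G(\theta)$, such as a minibatch gradient, whose mean $g(\theta)$ is a (sub)gradient of $U$. Values of $U$ are not available.

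### 2.1 HAMCMC

With memory size $M$, HAMCMC iterates
$$\theta_t=\theta_{t-M}-\epsilon_tH_tG(\theta_{t-M})+\mathcal N(0,2\epsilon_tH_t)$$
and returns $\hat h=\sum_t\epsilon_th(\theta_t)/\sum_t\epsilon_t$. The matrix $H_t$ is obtained from $\gamma I$ by BFGS updates with the latest $M-1$ pairs
$$s_t=\theta_t-\theta_{t-M},\qquad y_t=G(\theta_t)-G(\theta_{t-M})+\lambda s_t .$$
Both gradients in $y_t$ use the same subsample. The theorem of Şimşekli et al. asserts in particular that the bias vanishes when $\sum\epsilon_t\to\infty$ and $\sum\epsilon_t^2/\sum\epsilon_t\to0$.

### 2.2 Affine-invariant assumptions

Let $\mu$ and $\Sigma$ be the unknown mean and covariance of $\pi$. We state the assumptions in the *standardized coordinates* $x=\Sigma^{-1/2}(\theta-\mu)$, in which $G$ becomes $\Sigma^{1/2}G$. Fix $K\ge1$ and $a\in\{0,1\}$, and put
$$b=KD,\qquad r=1/10,\qquad w(x)=1+|x|/b .$$

**Assumption 1.** Up to a constant, $U=V+W$, where $V\ge0$ is finite and convex, $W$ is $C^1$, and:

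1. $V(x)\le b$ for $|x|\le r$, and $V(x)\ge r|x|w(x)^a-b$ for all $x$.
2. $|\nabla W|\le b$, and $-x\cdot\nabla W(x)\le b+V(x)/2$ for all $x$.
3. $\mathrm{Var}_\pi f\le K\,\pi(|\nabla f|^2)$ for all Lipschitz $f$.

**Assumption 2.** $\mathbb E|G(x)-g(x)|^2\le\sigma^2w(x)^{2a}$ for all $x$.

We call the noise *bounded* if $|G(x)-g(x)|\le\sigma w(x)^a$ almost surely. Every finite convex potential satisfies Assumption 1 with $a=0$ and an absolute constant $K$ (Section 4.1). The case $a=1$ allows linearly growing noise when $V$ grows quadratically.

The algorithm is given $K$, $\sigma$, and a Euclidean ball $B(\theta_0,R_0)$ that contains $\mu+\Sigma^{1/2}B(0,1)$. The quantity
$$\kappa=R_0/\sqrt{\lambda_{\min}(\Sigma)}$$
measures anisotropy and initial distance together, and need not be known.

Throughout, $C$ and $c$ denote absolute constants, and $\lesssim$ hides a factor $(2K)^C$.

## 3 Stochastic Variable-Metric Monte Carlo

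### 3.1 HAMCMC can be inconsistent

HAMCMC omits the usual divergence correction because $\theta_{t-M}$ is not an argument of $H_t$. However, the stored displacements were generated with matrices that depend on the curvature near $\theta_{t-M}$. This indirect dependence survives as the step size vanishes.

**Proposition 1.** Let $D=M=2$, $\lambda\ge0$, $\gamma=1/(4+4\lambda)$, and $\epsilon_t\propto t^{-\alpha}$ with $0<\alpha\le1$. For every small $\delta>0$ there is a smooth potential with $\frac12I\preceq\nabla^2U\preceq\frac32I$ and bounded higher derivatives such that, with exact gradients and $h=\partial_1U$,
$$\bar h=0,\qquad\liminf_{T\to\infty}\mathbb E\hat h\ge\delta/4 .$$

The original theorem defers its hypotheses to a supplement. Whatever they are, they would have to exclude this noise-free, strongly convex example.

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$ and let $f(x)=x_1|x|^2/2$. Choose a smooth, compactly supported $F$ that equals $f$ near $0$ and satisfies $(1+\lambda)\|\nabla^2F\|\le1/2$. Put
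$$U(x)=|x|^2/2+(1+\lambda)\delta^{-2}F(\delta x).$$
Integration by parts gives $\bar h=0$.

We have $y_t=(1+\lambda)Bs_t$, where $B$ is the average of $I+\nabla^2F(\delta\,\cdot)$ along the step. Absorb the factor $1/(1+\lambda)$ of $H_t$ into the step size. In the basis $(s_t,is_t)/|s_t|$, with $k=B_{12}/B_{11}$, the BFGS formula reads
$$H_{t+1}=\begin{pmatrix}1/B_{11}+k^2/4&-k/4\\-k/4&1/4\end{pmatrix}.$$
These matrices are uniformly bounded and uniformly positive definite. Hence, for each $m$ and all large $t$,
$$\mathbb E[U(\theta_t)^m\mid\text{past}]\le(1-c_m\epsilon_t)U(\theta_{t-2})^m+C_m\epsilon_t .$$
All moments are therefore eventually bounded, uniformly in $\delta$, and $s_t\to0$ in every $L^m$.

Write $\langle Z_t\rangle$ for the limit of $\sum\epsilon_t\mathbb EZ_t/\sum\epsilon_t$ along a subsequence on which all the averages used below converge. This operation is invariant under time shifts, and it ignores terms that vanish with $s_t$.

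For symmetric $H$, let $\operatorname{dev}H=H_{11}-H_{22}+2iH_{12}$, so that $2Hv=(\operatorname{tr}H)v+(\operatorname{dev}H)\bar v$. If $Z\sim\mathcal N(0,H)$, then $Z/\bar Z$ is a Möbius image of a uniform point on the circle. The mean value property gives
$$\mathbb E(Z/\bar Z)^n=\rho(H)^n,\qquad\rho(H)=\frac{\operatorname{dev}H}{\operatorname{tr}H+2\sqrt{\det H}} .$$
Thus $\zeta_t=s_t/\bar s_t$ satisfies $\mathbb E[\zeta_t^n\mid\text{past}]=\rho(H_t)^n+O(\sqrt{\epsilon_t}|\theta_{t-2}|)$.

Put $x=\theta_{t-1}$ and $\zeta=\zeta_{t-1}$. In the basis attached to $s_{t-1}$, the first row $(A_1,A_2)$ of $\nabla^2f(x)$ satisfies $A_1+iA_2=2x_1+x\bar\zeta$. Up to $\delta^2$ times a polynomial in $|x|$, and terms vanishing with $s_{t-1}$,
$$\operatorname{tr}H_t=\tfrac54-\delta A_1,\qquad\operatorname{dev}H_t=\zeta\big(\tfrac34-\delta A_1-\tfrac i2\delta A_2\big),\qquad\rho(H_t)=\tfrac13\zeta-\tfrac29\delta(x+2x_1\zeta).\tag{1}$$

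For a polynomial $\varphi$ of two points, let $\varphi^*$ be $\varphi$ with its arguments swapped, and let $a_n(\varphi)=\langle\zeta_t^n\varphi(\theta_t,\theta_{t-1})\rangle$. Replacing $\theta_t$ by $\theta_{t-2}$ and conditioning on the past gives $a_n(\varphi)=3^{-n}a_n(\varphi^*)+O(\delta)$. Hence $a_n(\varphi)=O(\delta)$ for $n=1,2$. Using this in (1) gives
$$a_1(\varphi)=\tfrac13a_1(\varphi^*)-\tfrac29\delta\,\langle\theta_{t-1}\varphi(\theta_{t-2},\theta_{t-1})\rangle+O(\delta^2).\tag{2}$$
It also shows that, when averaged against a polynomial, $H_t$ equals $\frac58I$ up to $O(\delta)$.

Telescoping $\mathbb E|\theta_t|^2$ now gives $\langle|\theta_t|^2\rangle=2+O(\delta)$. For a symmetric bilinear form $\mathsf b$, telescoping $\mathbb E\,\mathsf b(\theta_t,\theta_{t-1})$ gives $\langle\mathsf b(\theta_t,\theta_{t-1})\rangle=O(\delta)$. For an antisymmetric form this average is zero, by shift invariance and $s_t\to0$. So all cross moments of order two are $O(\delta)$.

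Apply (2) to $\varphi(x,x')=\bar x'$ and to $\varphi^*$. The two equations yield $\langle\zeta_{t-1}\bar\theta_{t-2}\rangle=-\delta/2+O(\delta^2)$. Finally, telescoping $\mathbb E\theta_t$ and using (1),
$$0=2\langle H_t\nabla U(\theta_{t-2})\rangle=\tfrac54\langle\nabla U\rangle+\tfrac34\langle\zeta_{t-1}\bar\theta_{t-2}\rangle+O(\delta^2).$$
Each omitted term of order $\delta$ multiplies a cross moment or a nonzero power of $\zeta$, and so is $O(\delta^2)$. Every subsequential limit of $\mathbb E\hat h$ is therefore $3\delta/10+O(\delta^2)$. ∎

### 3.2 Variable-Metric MCMC

A *frame* $(m,S)$ is a coordinate system $\theta=m+Sx$, with metric $H=SS^\top$. VM-MCMC learns a frame in two stages and then samples in it.

**Stage 1.** Start from $(m,S)=(\theta_0,R_0I)$. At each of the $2D$ probes $m\pm Se_i/(4D)$, estimate $S^\top g$ by the coordinatewise median of $\lceil C\log T\rceil$ means of $\lceil CD^5(1+\sigma^2)\rceil$ calls. Let $v$ be the longest of these estimates.

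If $|v|<24Db$, return the frame $(m,S/(4D^{3/2}))$. Otherwise put $\hat v=Sv/|v|$, update
$$m\leftarrow m-\frac{2D-1}{4D(3D+1)}\,\hat v,\qquad H\leftarrow\Big(1+\frac7{36D^2}\Big)\Big(H-\frac{\hat v\hat v^\top}{3D+1}\Big),\tag{3}$$
and repeat.

**Moves.** We now work in frame coordinates, with a parameter $\beta\ge D$. Draw $\xi$ uniformly from $[1/(4\beta),1/(2\beta)]$. Draw $u,u'$ with independent coordinates of density proportional to $(1-9Dt^2)_+^2$, so that $|u|,|u'|\le1/3$. Let $p=1/(2D^3)$.

With probability $1/2$ the chain stays at $x$. Otherwise it proposes one of three moves:

| Move | Probability | Proposal $x'$ |
|---|---|---|
| Translation | $1-p$ | $x+\xi(u'-u)$ |
| Contraction | $p/2$ | $(1-\xi)x+\xi u$ |
| Expansion | $p/2$ | $(x-\xi u)/(1-\xi)$ |

A contraction is discarded at once with probability $1-(1-\xi)^D$. The two scaling moves let the chain leave corners in which translations are rejected.

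**Test.** The test has parameters $s\ge\beta$ and $j\ge1$, and it updates a weight $Q$, initially $1$. Put
$$d=x'-x,\qquad\ell=\max\{|d|,1/\beta\}\max\{w(x),w(x')\}.$$
A *reading* at $t\in[0,1]$ is $Y=(d\cdot\bar G)_+$, where $\bar G$ is the mean of $\lceil s^2\ell^2\rceil$ fresh calls at $x+td$.

1. Take $j$ pilot readings at $t=1$. Let $Y^*$ be the largest, and set $\Lambda=2Y^*+8s\ell$.
2. Visit the points of a Poisson process of rate $\Lambda$ on $[0,1]$ from right to left. At each one, take a reading and put $z=Y/\Lambda$.
   - If $z\le1$, reject the move with probability $z$.
   - If $z>1$, toss a fair coin. On heads, multiply $Q$ by $2z$ and reject. On tails, multiply $Q$ by $2(1-z)$ and continue.
3. Accept if no rejection has occurred.

**Stage 2.** Run independent weighted chains in the frame of Stage 1 to obtain estimates $\hat\mu$ and $\hat\Sigma$. Take the new frame $m=\hat\mu$, $SS^\top=\hat\Sigma/1600$.

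**Stage 3.** Average $Qh$ over the endpoints of independent weighted chains in the new frame. For bounded noise, use instead the time average of $h$ along a single chain.

All chains start uniformly on the unit ball of their frame. The Supplement gives the remaining parameters and the truncation of the weights. As a safeguard, the algorithm outputs $0$ if it ever reaches $T^5$ calls.

### 3.3 Convergence analysis

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $T\ge3$ satisfy
$$T\ge(2KD)^C(1+\sigma^2)\log(2\kappa)\log^9T.\tag{4}$$
Then VM-MCMC makes at most $T$ calls in expectation. For every measurable $h$ with $|h|\le1$, its output $\hat h$ satisfies:

**(a)** $\;|\mathbb E\hat h-\bar h|\lesssim T^{-2}$.

**(b)** $\;\mathbb E(\hat h-\bar h)^2\lesssim(D^4+D^6\sigma^2)\,\dfrac{\log^9T}{T}$.

**(c)** If the noise is bounded, the single-chain version satisfies (a) and
$$\mathbb E(\hat h-\bar h)^2\lesssim\frac{D^3+\sigma^2\min\{D,\log T\}}{T}\,\mathrm{Var}_\pi(h)+\frac1{T^2}.$$

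The proof is in the Supplement. The MSE rate in (c) extends to unbounded $h$ with $\pi(h^2)\le1$. Clip $h$ at $\pm\sqrt T$, which changes $\bar h$ by at most $T^{-1/2}$, and rescale.

For $\alpha$-strongly convex potentials we have $\Sigma\preceq I/\alpha$, and hence $\sigma^2\le\sigma_0^2/\alpha$. Up to logarithms, the noise term in (c) is thus never larger than that of Chen et al. (2026). Their term $\kappa_0\sqrt D$ is replaced by $D^3$, which is better for ill-conditioned targets and worse for well-conditioned ones.

## 4 Examples and Lower Bounds

### 4.1 Log-concave posteriors

**Proposition 2.** If $U$ is finite and convex, Assumption 1 holds with $W=0$, $a=0$ and an absolute constant $K$.

*Proof.* Put $V=U-\min U$. Convexity and integration by parts give $\pi(V)\le D$.

Each one-dimensional marginal $X$ of the standardized law has density at most $1$, and satisfies $\mathbb P(X\ge0)\ge1/e$ and $\mathbb P(|X|\ge t)\le e^{1-t}$ (Lovász & Vempala, 2007, Section 5). For $|u|\le r$, we have $V\ge V(u)$ on a half-space through $u$. Its mass is at least $1/e-r\ge1/4$, so $V(u)\le4D$.

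Next, $V((x+z)/2)\le V(x)/2+V(z)$. Integrating over $\{z:z\cdot x\ge0\}$ gives
$$2^{-D}e^{-V(x)/2-1}\le\pi\{y:y\cdot x\ge|x|^2/2\}\le e^{1-|x|/2}.$$
Hence $V(x)\ge|x|-6D$.

Finally, isotropic log-concave laws satisfy a Poincaré inequality with an absolute constant (Bizeul et al., 2026; Balasubramanian & Kasiviswanathan, 2026). ∎

Using the earlier bound $C\log(2D)$ of Klartag (2023) in the last step would only add logarithms of $D$ to Theorem 1.

### 4.2 Non-convex posteriors

Suppose that $U$ has a bounded Hessian and is strongly convex outside a ball, as in Ye et al. (2026). Take $W=-A\sqrt{1+|x|^2}$ with $A$ large. Then $U-W$ is convex and grows quadratically. Such targets also satisfy a Poincaré inequality, so Assumption 1 holds with $a=1$ and a finite $K$.

Theorem 1(b) therefore improves the rate $T^{-4/5}$ on this class to $\tilde O(T^{-1})$, for bounded measurable $h$ and with only two moments of the noise. The constant $K$ may be large for multimodal targets, but affine reparametrization does not change it.

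### 4.3 Lower bounds

**Proposition 3.** Fix $D$, and consider any estimator that makes at most $T\ge1$ calls in expectation. In each case below there is a log-concave instance with bounded noise, $a=0$ and $|h|\le1$ on which the stated bound holds.

1. If $T\ge\sigma^2$, the MSE is at least $c\sigma^2/T$, even when $\kappa=2$.
2. If $\sigma\ge3$, $\kappa\ge C\sigma^4$ and $T\le c\sigma^2\log\kappa$, the MSE is at least $c$.

*Proof.* (1) Take the targets $\mathcal N(te_1,I)$ with $t\in\{0,\Delta\}$ and $\Delta=\sigma/(10\sqrt T)$. Let $G=\theta-\frac\sigma2Be_1$, where $B=\pm1$ has mean $2t/\sigma$. By Wald's identity, the relative entropy between the two transcripts is at most $4\Delta^2T/\sigma^2=1/25$. The two means of $h=\operatorname{sign}\theta_1$ differ by at least $\Delta/2$. Le Cam's two-point bound gives the claim.

(2) Let $\pi_i$, $1\le i\le J$, be a product of unit-variance Laplace laws centered at $10ie_1$, where $J\asymp\kappa$ is even. The first coordinate of $G$ is $\pm\sigma/2$ with mean $\sqrt2\operatorname{sign}(\theta_1-10i)$. The other coordinates are exact. For $h=(-1)^{\operatorname{round}(\theta_1/10)}$ we have $|\pi_i(h)-\pi_{i+1}(h)|\ge1$.

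Let $A_i$ be the event that one of the first $T'=\lceil10T\rceil$ calls has $\theta_1\in[10i,10i+10]$. If the replies were fair signs, some odd $i$ would have $\mathbb P(A_i)\le2T'/J$. Relative to fair signs, the likelihood ratio under $\pi_i$ has second moment at most $e^{8T'/\sigma^2}$. By Cauchy–Schwarz, for small $c$,
$$\mathbb P_i(A_i)\le\big(2T'e^{8T'/\sigma^2}/J\big)^{1/2}\le1/10 .$$
The oracles for $\pi_i$ and $\pi_{i+1}$ agree outside this interval, and the estimator stops within $T'$ calls with probability at least $9/10$. The two outputs can therefore be coupled to coincide with probability at least $4/5$. ∎

Thus, for log-concave targets with $\sigma^2\ge D^3$, Theorem 1(c) is minimax optimal up to the factor $\min\{D,\log T\}$. The product $\sigma^2\log\kappa$ in (4) is also necessary.

## 5 Conclusion

We showed that HAMCMC can retain a permanent bias, and we gave a sampler whose bias and MSE bounds are free of conditioning after a burn-in proportional to $\log\kappa$. The method stores a $D\times D$ matrix, so it gives up the linear memory of L-BFGS. Our results are theoretical, and the polynomial in (4) is large. We do not claim that the term $D^3$, or the exponents in Theorem 1(b), are optimal.

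## Supplement: Proof of Theorem 1

### A Frames

In standardized coordinates, convexity of $V$ and Assumption 1 give
$$g(x)\cdot(u-x)\le V(u)+b(1+|u|)-V(x)/2\qquad\text{for all }x,u.\tag{5}$$

Call $(m,S)$ a *$q$-frame* if, in standardized coordinates, $|m|,\|S\|,\|S^{-1}\|\le q$ and $V\le qb$ on $m+SB(0,1)$. Let $\beta\ge4qb$ and $\sigma'=2q^2\sigma$. In the coordinates of a $q$-frame, the following hold.

- **(F1)** $g(x)\cdot(u-x)\le\beta$ for $|u|\le1$, and $W$ is $\beta$-Lipschitz.
- **(F2)** The noise is at most $\sigma'w(x)$, in $L^2$ or almost surely according to the assumption made.
- **(F3)** The Poincaré constant is at most $q^2K$, and $\pi\{|x|>q(q+\sqrt D+2\sqrt K\,t)\}\le3e^{-t}$.
- **(F4)** The uniform law on the unit ball is at most $e^{\Delta_0}\pi$, where $\Delta_0=Cqb\log(2D)$.

Properties (F1)–(F3) follow from (5) and a change of variables. The tail bound uses the standard consequence $\pi(f>\pi f+2\sqrt K\,t)\le3e^{-t}$ of the Poincaré inequality for 1-Lipschitz $f$ (Bakry et al., 2014, Section 4.4).

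For (F4), use standardized coordinates and normalize $W(0)=0$. The ball of radius $\sqrt{2D}$ has mass at least $1/2$. We have $U\ge-b$ on the unit ball, and $g(x)\cdot x\ge-2b$ by (5). Hence $U\ge-b-b\log(2D)$ on the larger ball. On the ball of the frame, $U\le3qb$. The ratio of the two volumes is at most $(q\sqrt{2D})^D$, and (F4) follows.

Now let $|u|\le1$ and $\xi\le1/(2\beta)$. By (F1), the derivative of $t\mapsto U(z+t\xi(u-z))$ on $[0,1]$ is at most $\xi\beta/(1-\xi)\le1$. In particular,
$$U((1-\xi)z+\xi u)\le U(z)+1.\tag{6}$$

### B Learning the metric

**Lemma 1.** With probability at least $1-T^{-7}$, Stage 1 returns a $1050Db$-frame after $O(D^8(1+\sigma^2)\log(2\kappa)\log T)$ calls.

*Proof.* The stage is affine equivariant, so we use standardized coordinates. We maintain the invariant $B(0,r)\subset m+SB(0,1)$.

Let $\Gamma$ be the largest value of $|S^\top g|$ over the probes. Each probe $x$ and the origin lie in the ellipsoid, so $g(x)\cdot x\le2\Gamma$. By (5) with $u=0$ and Assumption 1,
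$$V(x)\le4(b+\Gamma),\qquad|x|w(x)^a\le50(b+\Gamma).\tag{7}$$
If $x^*$ is the probe of largest norm, then $\|S\|\le4D^{3/2}|x^*|$. At every probe, the total variance of $S^\top G$ is therefore at most $[200D^{3/2}\sigma(b+\Gamma)]^2$.

Apply Chebyshev's inequality to each mean and Hoeffding's inequality to each median. Except with probability $T^{-8}$, all estimates in the round have error at most $(b+\Gamma)/(100D)$. In that case $b+\Gamma\le\frac{100}{99}(b+|v|)$.

Suppose that $|v|\ge24Db$, and let $u=m+Sy\in B(0,r)$. At the probe $x$ that produced $v$, (5) gives $g(x)\cdot(u-x)\le3b$. Therefore
$$v\cdot y\le3b+\frac{2(b+\Gamma)}{100D}+\frac{|v|}{4D}\le\frac{|v|}{2D}.$$
With $t=v\cdot y/|v|\in[-1,1/(2D)]$, it follows that
$$|y|^2+\frac1{3D}(t+1)\Big(t-\frac1{2D}\Big)\le1 .$$
Completing the square shows that $u$ lies in the ellipsoid given by (3), so the invariant is preserved.

Each update changes $\log\det H$ by at most $\frac7{36D}-\frac1{3D+1}\le-\frac1{18D}$. Initially $\det H\le\kappa^{2D}$, and the invariant gives $\det H\ge r^{2D}$. So there are at most $36D^2\log(10\kappa)$ updates, and a union bound applies by (4).

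At termination $b+\Gamma\le26Db$. By (7), $V\le104Db$ on the convex hull of the probes, which contains the unit ball of the returned frame. By Assumption 1, this ball lies in $B(0,1050Db)$. The invariant bounds the inverse of the returned matrix by $40D^{3/2}$. ∎

### C The test

We work in a $q$-frame. Write $\psi(t)=(d\cdot g(x+td))_+$ and $\Phi=\sup_t\psi(t)$. Call the pilot *valid* if $\Lambda\ge2\Phi$. Define
$$\alpha(x,x')=\exp\Big(-\int_0^1\mathbb EY(t)\,dt\Big).$$

**Lemma 2.** Suppose that $\mathbb E(d\cdot(G-g))^2\le s^2\ell^2/\nu$ along each proposed segment, where $\nu\ge1$.

1. $\pi(x)\alpha(x,x')=\pi(x')\alpha(x',x)$, and $\alpha(x,x')\ge\exp(-1-\int_0^1\psi)$.
2. The pilot is valid with probability at least $1-4^{-j}$. Given a valid pilot, the weight factor $Q$ of the test satisfies $\mathbb EQ=1$, $\mathbb E[Q;\text{accept}]=\alpha$ and $\mathbb EQ^2\le e^{2/\nu}$.
3. If $|d\cdot(G-g)|\le s\ell$ almost surely, then $Q=1$ and the move is accepted with probability $\alpha$.
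4. Fix $x,u,u'$ and the type of move. Let $d_0$ be the displacement at $\xi=1/(2\beta)$, and let $\bar\ell=\max_\xi\ell$. Averaged over $\xi$, the readings are taken at points $x+t'd_0$ with intensity at most $C(j+s\bar\ell)$ in $t'\in[0,1]$.

*Proof.* For each reading put $\eta=|d\cdot(\bar G-g)|$. Then $|Y-\psi|\le\eta$ and $\mathbb E\eta^2\le1/\nu$. Also $s\ell\ge1$. Since $V$ is convex and $W$ is $\beta$-Lipschitz,
$$\Phi\le\psi(1)+2s\ell.\tag{8}$$

(1) The reverse move uses the same batch size, and $X_+-(-X)_+=X$. Hence $\alpha(x,x')/\alpha(x',x)=e^{U(x)-U(x')}$. The lower bound follows from $\mathbb EY\le\psi+1$.

(2) By (8), the pilot is valid as soon as one of its readings has $\eta\le2$. Each reading fails to do so with probability at most $1/4$.

Now condition on the pilot. At each Poisson point, the weight factor has mean $1$, and its expectation restricted to continuation is $1-z$. Hence $\mathbb EQ=1$, and the Poisson product formula gives $\mathbb E[Q;\text{accept}]=\mathbb E\prod_i(1-z_i)=\alpha$.

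Given all the points and readings, backward induction shows that $\mathbb EQ^2\le\prod_{z_i>1}4z_i^2$. For a valid pilot, $z>1$ implies $Y>2\psi$, and hence $z\le2\eta/\Lambda$. Since $\Lambda\ge8$,
$$\mathbb EQ^2\le\exp\Big(\Lambda\int_0^1\mathbb E[4z^2;z>1]\,dt\Big)\le e^{16/(\nu\Lambda)}\le e^{2/\nu}.$$

(3) By (8), $Y\le\Phi+s\ell\le Y^*+4s\ell\le\Lambda$. The test is then ordinary thinning.

(4) We have $d=\tau d_0$, where $\tau\in[1/4,1]$ has density at most $4$. This accounts for the pilot readings.

If $\Lambda<\Phi$, then (8) gives $2Y^*<\psi(1)$, so $Y^*$ is smaller than the error $\eta$ of the first pilot reading. Thus $\mathbb E[\Lambda;\Lambda<\Phi]\le2+8s\ell$.

If $\Lambda\ge\Phi$, the test stops at rate at least $\frac12\mathbb E\min\{Y,\Lambda\}\ge\frac12(\psi-1)$. Moreover $\mathbb E\Lambda\le2\psi(1)+2j+8s\ell$.

Put $F(t')=(d_0\cdot g(x+t'd_0))_+$. Given $\tau$, the two cases together bound the intensity at $t'<\tau$ by
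$$C(j+s\bar\ell)+CF(\tau)\exp\Big(-\frac12\int_{t'}^\tau F\Big).$$
The second term is an exact derivative in $\tau$. Its integral over $\tau\in[t',1]$ is at most $2C$, however large $F$ is. ∎

For translations $\beta\bar\ell\le Cw(x)$, and for scaling moves $\beta\bar\ell\le C(1+|x|)w(x)$. Suppose that these two kinds of move use $s=s_1$ and $s=s_2$, respectively. By Lemma 2(4), the expected number of calls in one step from $x$ is at most
$$Cj\,w(x)^3\big[(s_1/\beta)^3+p(s_2/\beta)^3(1+|x|)^3\big].\tag{9}$$

### D The spectral gap

The *exact chain* uses the moves of Section 3.2 and accepts with probability $\alpha$.

**Lemma 3.** If $\alpha$ satisfies Lemma 2(1), the exact chain is $\pi$-reversible and has nonnegative spectrum. Its spectral gap is at least $\gamma_*=c/(q^2KD\beta^2)$.

*Proof.* Translations are symmetric. For fixed $(\xi,u)$, the contraction has Jacobian $(1-\xi)^D$ and the expansion is its inverse. This gives reversibility. The holding probability $1/2$ makes the spectrum nonnegative.

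Let $\mathcal E$ be the Dirichlet form and let $f$ be bounded. Fix $\xi$, draw $z\sim\pi$, and put $y=(1-\xi)z$, $x=y+\xi u$ and $x'=y+\xi u'$. Then
$$\mathrm{Var}_\pi f\le2\,\mathbb E(f(z)-f(x))^2+2\,\mathrm{Var}f(x).\tag{10}$$
Along a contraction $\psi\le1$, by the derivative bound preceding (6). Also $(1-\xi)^D\ge1/2$. So a contraction is accepted with probability at least $e^{-2}/2$, and the first term of (10), averaged over $\xi$, is at most $C\mathcal E(f)/p$.

For the second term, let $F(z)=\mathbb E_uf(y+\xi u)$. The score of $u$ has mean zero and covariance $90D\,I$. By Cauchy–Schwarz, $|\nabla F|^2\le90D\xi^{-2}\mathrm{Var}_uf(y+\xi u)$. The law of total variance and (F3) give
$$\mathrm{Var}f(x)\le Cq^2KD\beta^2\,\mathbb E(f(x)-f(x'))^2.\tag{11}$$

It remains to compare the right side with the translation move. By (6) and (F1), on the ball $B(y,\xi)$,
$$|W-W(y)|\le\tfrac12,\qquad V\le\bar V:=U(z)+\tfrac32-W(y).$$
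Let $o$ minimize $V$ on the segment $[x,x']$. The points $x,x',o$ lie in $B(y,\xi/3)$, so $2x-o$ and $2x'-o$ lie in $B(y,\xi)$. By convexity,
$$V(x)+V(x')-V(o)\le\tfrac12\big(V(2x-o)+V(2x'-o)\big)\le\bar V .$$
Since $\int\psi\le V(x')-V(o)+1/3$, we obtain $U(x)+\int\psi\le U(z)+3$. Therefore
$$\pi(z)\le e^4\,\pi(x)\,\alpha(x,x').$$
Change variables from $z$ to $x$, which costs a factor $(1-\xi)^{-D}\le2$. The expectation in (11), averaged over $\xi$, is then at most $C\mathcal E(f)$. Since $1/p\le D\beta^2$, the claim follows. ∎

By (F4), after $n$ steps the exact chain is within $e^{\Delta_0/2}(1-\gamma_*)^n$ of $\pi$ in total variation. All of its marginals are at most $e^{\Delta_0}\pi$.

### E Weighted chains

Given a $q$-frame and $\delta\in(0,1/2)$, choose
$$\beta=s=4qb,\qquad n=\lceil\gamma_*^{-1}(\Delta_0+\log(1/\delta))\rceil,\qquad j=\lceil\log_4(n/\delta^2)\rceil,$$
$$R=q\big(q+\sqrt D+2\sqrt K\,[\Delta_0+\log(3(n+1)/\delta)]\big).$$
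Replace each call by the mean of $1+\lfloor n\sigma'^2/\beta^2\rfloor$ calls, so that Lemma 2 holds with $\nu=n$. Run $n$ steps. If the chain leaves $B(0,R)$, stop it and give it weight zero. Let $\bar Q$ be the final weight clipped to $[-1/\delta,1/\delta]$.

**Lemma 4.** $\mathbb E\bar Q^2\le C$, and $|\mathbb E[\bar Qf(x_n)]-\pi(f)|\le C\delta\|f\|_\infty$ for bounded $f$.

*Proof.* Let $Q^\circ$ be the unclipped weight times the indicator that all pilots were valid. By Lemma 2(2), $\mathbb E(Q^\circ)^2\le e^2$, and an invalid pilot occurs with probability at most $n4^{-j}\le\delta^2$. Hence $\mathbb E\bar Q^2\le e^2+1$ and $\mathbb E|\bar Q-Q^\circ|\le(e^2+1)\delta$.

Again by Lemma 2(2), expectations weighted by $Q^\circ$ are those of the exact chain, killed with probability at most $4^{-j}$ per step and also on leaving $B(0,R)$. By (F3) and (F4), the exact chain leaves this ball with probability at most $\delta$. Its law at time $n$ is within $\delta$ of $\pi$. ∎

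**Stage 2.** Use $q=1050Db$, and apply Lemma 4 to the monomials of degree one and two, restricted to $B(0,R)$. By (F3), their bias is at most $(2KD)^C\big(\delta\log^2(1/\delta)+\sqrt\delta\big)$. A suitable inverse polynomial $\delta$ makes this smaller than any prescribed inverse polynomial in $2KD$.

The summands are then polynomially bounded. By Hoeffding's inequality, $(2KD)^C\log T$ chains suffice to ensure, with probability at least $1-T^{-7}$, that in standardized coordinates
$$|\hat\mu|\le r/2,\qquad\tfrac12I\preceq\hat\Sigma\preceq2I .$$
The unit ball of the new frame then lies in $B(0,r)$, and the new frame is a $60$-frame. By (9), the expected cost is at most $(2KD)^C(1+\sigma^2)\log T$.

**Stage 3 with finite variance.** Take $q=60$ and $\delta=T^{-2}$, and write $L=\log T$. Then
$$n\lesssim D^4L,\qquad j\lesssim L,\qquad R\lesssim DL .$$
On $B(0,R)$, the bound (9) is $\lesssim L^7$. Each call counted in (9) is a mean of $\lesssim(1+D^2\sigma^2)L$ oracle calls. One chain therefore has expected cost $\lesssim(D^4+D^6\sigma^2)L^9$.

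Use as many chains as this bound allows within a budget of $T/4$. By (4), there is at least one. Lemma 4 gives the bounds in (a) and (b) for their average.

### F Bounded noise

Take $q=60$, $j=1$, and
$$\omega=\max\{1,D/(2L)\},\qquad\beta=4qb+\sigma'/\sqrt\omega,\qquad s_2=\max\{\beta,\sigma'\}\le\sqrt D\,\beta .$$
Then $\gamma_*^{-1}\lesssim D^3+\sigma^2\min\{D,L\}$.

First run $\lceil\gamma_*^{-1}(\Delta_0+7L)\rceil$ steps with $s_1=s_2$. By Lemma 2(3) this is an exact chain, so its final law is within $T^{-7}$ of $\pi$. By (9), (F3) and (F4), its expected cost is at most $(2KD)^C(1+\sigma^2)L$.

Then run $n=\lfloor T/(2K)^C\rfloor$ steps with $s_1=\beta$, and average $h$ without weights. We couple these steps with a stationary exact chain.

Consider a call at a point $y$ during a translation by $d$. Put
$$Z=d\cdot(G(y)-g(y)),\qquad\varepsilon(y,d)=\mathbb P(|Z|>w(y)).$$
If $\omega=1$, then $\varepsilon=0$. In general $|Z|\le\sqrt D\,w(y)$, so the mean $m_0$ of $Z\mathbf 1\{|Z|\le w(y)\}$ satisfies $|m_0|\le\sqrt D\,w(y)\varepsilon$.

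Define $Z'=-w(y)\operatorname{sign}m_0$ with probability $|m_0|/(w(y)+|m_0|)$, and $Z'=Z\mathbf 1\{|Z|\le w(y)\}$ otherwise. Then
$$\mathbb EZ'=0,\qquad|Z'|\le w(y)\le\beta\ell,\qquad\mathbb P(Z'\ne Z)\le2\sqrt D\,\varepsilon(y,d).$$
Reversing $d$ reflects the law of $Z'$. Lemmas 2 and 3 therefore apply to the auxiliary chain that uses $d\cdot g+Z'$ in place of $d\cdot G$ in translations. This chain is exact. Start it from $\pi$.

We bound the probability that some $Z'$ differs from its $Z$ when $\omega>1$. The coordinates of $d_0$ are independent, symmetric, and bounded by $1/(3\beta\sqrt D)$. For fixed $y$, Hoeffding's inequality, applied conditionally on $G(y)$, gives
$$\mathbb E_{d_0}\varepsilon(y,d_0)\le2e^{-9D/(2\omega)}=2T^{-9}.$$
Also $\varepsilon(y,d)\le\varepsilon(y,d_0)$. For $y=x+t'd_0$ and $\xi_0=1/(2\beta)$, inequality (6) gives $\pi(x)\le e\,\pi((1-\xi_0)y)$, and this upper bound does not involve $d_0$. By Lemma 2(4), the expected number of mismatches in one stationary step is thus at most
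$$C\sqrt D\int w(y)^3\,\pi((1-\xi_0)y)\,\mathbb E_{d_0}\varepsilon(y,d_0)\,dy\lesssim\sqrt D\,T^{-9}.$$
Including the error of the burn-in, the actual and auxiliary chains coincide with probability at least $1-2T^{-7}$.

By (F3), $\pi((1+|x|)^6)\lesssim D^3$ and $\pi(w^6)\lesssim1$. The stationary mean of (9) is therefore $\lesssim1+pD^{3/2}D^{3/2}\lesssim1$. So the auxiliary chain has expected cost at most $T/4$. Its time average is unbiased and has variance at most $2\mathrm{Var}_\pi(h)/(\gamma_*n)$. These are the bounds in (a) and (c).

### G End of the proof

The events on which Stage 1, Stage 2 or the coupling of Section F fails have total probability at most $CT^{-7}$. Outside these events, the uncapped algorithm coincides with a procedure that has the bias and MSE obtained above. By (4), that procedure has expected cost at most $T/2$, so it reaches $T^5$ calls with probability at most $T^{-4}$.

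The output is always bounded by $T^2$, and it is $0$ when the cap is reached. Failures and the cap therefore add $O(T^{-2})$ to the bias and to the MSE. The expected number of calls is at most $T/2+CT^5T^{-7}\le T$. ∎

## References

- Bakry, D., Gentil, I., and Ledoux, M. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- Balasubramanian, K. and Kasiviswanathan, S. A dimension-free bound on the Poincaré constant of isotropic log-concave measures. arXiv:2610.07728, 2026.
- Bizeul, P., Klartag, B., and Lehec, J. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474, 2026.
- Chen, F., Chewi, S., Daskalakis, C., and Rakhlin, A. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026.
- Chen, Y., Chewi, S., Salim, A., and Wibisono, A. Improved analysis for a proximal algorithm for sampling. *COLT*, 2022.
- Cornish, R., Vanetti, P., Bouchard-Côté, A., Deligiannidis, G., and Doucet, A. Scalable Metropolis–Hastings for exact Bayesian inference with large datasets. *ICML*, 2019.
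- Durmus, A., Şimşekli, U., Moulines, E., Badeau, R., and Richard, G. Stochastic gradient Richardson–Romberg Markov chain Monte Carlo. *NIPS*, 2016.
- Grötschel, M., Lovász, L., and Schrijver, A. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- Hird, M., Maire, F., and Negrea, J. A non-asymptotic analysis for learning and applying a preconditioner in MCMC. arXiv:2602.10714, 2026.
- Kannan, R., Lovász, L., and Simonovits, M. Random walks and an $O^*(n^5)$ volume algorithm for convex bodies. *Random Structures & Algorithms*, 1997.
- Klartag, B. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.
- Lewis, P. and Shedler, G. Simulation of nonhomogeneous Poisson processes by thinning. *Naval Research Logistics Quarterly*, 1979.
- Liu, J. S. and Sabatti, C. Generalised Gibbs sampler and multigrid Monte Carlo for Bayesian computation. *Biometrika*, 2000.
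- Liu, Y. P., Peng, R., Stepin, A., and Tang, C. Near-optimal oracle bounds for isotropic rounding. arXiv:2610.06706, 2026.
- Lovász, L. and Vempala, S. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.
- Lyne, A.-M., Girolami, M., Atchadé, Y., Strathmann, H., and Simpson, D. On Russian roulette estimates for Bayesian inference with doubly-intractable likelihoods. *Statistical Science*, 2015.
- Majka, M., Sabate-Vidales, M., and Szpruch, Ł. Multi-index antithetic stochastic gradient algorithm. arXiv:2006.06102, 2020.
- Michel, M., Kapfer, S., and Krauth, W. Generalized event-chain Monte Carlo. *Journal of Chemical Physics*, 2014.
- Ou, W. and Wang, X. Tight sampling complexity with stochastic gradient oracles in fixed dimensions. arXiv:2609.12590, 2026.
- Rensmeyer, T. and Niggemann, O. On the convergence of locally adaptive and scalable diffusion-based sampling methods for deep Bayesian neural network posteriors. Preprint, 2024.
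- Şimşekli, U., Badeau, R., Cemgil, A. T., and Richard, G. Stochastic quasi-Newton Langevin Monte Carlo. *ICML*, 2016.
- Teh, Y. W., Thiéry, A., and Vollmer, S. Consistency and fluctuations for stochastic gradient Langevin dynamics. *JMLR*, 2016.
- Welling, M. and Teh, Y. W. Bayesian learning via stochastic gradient Langevin dynamics. *ICML*, 2011.
- Ye, X., Wang, Y., Lin, G., and Kong, C. X. Nonconvex stochastic gradient sampling at second order accuracy via noise correction. arXiv:2612.02923, 2026.
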